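# Identifying Counterfactuals in Centralized School Choice with Endogenous Scores: The Role of the Number of Exams

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask which admission reforms can be evaluated from one stable matching when preferences are neither observed nor independent of priority scores. Students form a continuum, scores are affine in $d$ exams with full support, and cutoffs are generic. The distribution of preferences and potential outcomes depends analytically on exam results, which holds under arbitrary selection on skills if exams contain independent Gaussian noise. We give a condition for the equilibrium effect of a reform to be point identified, and show that it is necessary when student types have full support. With exam weights in general position, all reforms are identified if students find at most $d$ programs acceptable, and this fails at $d+1$. For bounded acceptable sets, diffuse preferences and a relevant outside option, we bound the width of the sharp identified set uniformly in the number of programs. The bound is tight up to constants for sufficiently rich preferences. For randomly placed programs and reforms of size $\delta$, its order is $\delta^{d+1}$ up to logarithms. With a fixed number of programs, bounded skills, known Gaussian noise and a relevant outside option, identified counterfactuals can be estimated at rate $N^{-1/4+o(1)}$. This exponent cannot be improved in general.

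**Keywords:** Matching, School choice, Endogenous priorities, Nonparametric identification, Partial identification, Hyperplane arrangements.

**JEL Classification:** C14, C21, C78, D47.

## 1 Introduction

An authority that reweights an exam, rescales the scores of a group or moves seats between programs changes admission cutoffs throughout the market. Predicting the result requires knowing what students would choose from feasible sets they never faced. Submitted lists do not settle this, because students omit programs and make mistakes. Empirical work therefore often relies on stability, which reveals one choice from one feasible set per student.

Fack, Grenet and He (2019) complete the model with a parametric utility function and with independence between taste shocks and priority scores. Li and Mourifié (2025) question both assumptions, since unobserved skills affect both scores and tastes. They drop them and compute sharp bounds from the preference relations that each student reveals. This leaves open how much identification must be given up when scores are endogenous.

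The nonparametric results that we know of use additional information. He, Sinha and Sun (2024) and Agarwal and Somaini (2022) use excluded shifters of utilities and of admission. Munro (2025) and Arkhangelsky and Rutgers (2025) use observed reports that do not respond to cutoffs, and the latter identify the first-order effect of a reform on later outcomes. Bertanha et al. (2026) hold submitted lists fixed and bound the effects of nonmarginal reforms.

In this paper, we use only scores, cutoffs, assignments and realized outcomes. A counterfactual then requires two extrapolations. The first is *across students*: from those who faced a feasible set to those who did not. We handle it by assuming that selection on exam results is analytic, which is implied by exogeneity and also by Gaussian exam noise. Using noise to extrapolate is an idea from the regression discontinuity literature (Rokkanen, 2015; Eckles et al., 2020). The second extrapolation is *across feasible sets*, because a reform creates sets that nobody faced. Exogeneity does not remove this problem, and it is our main subject. We study it when scores are affine in $d$ exams with full support and the observed cutoffs are generic.

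Our first contribution is a characterization of point identification. A reform is identified if, on every set of programs that a student might find acceptable, each feasibility pattern created by the reform occurs somewhere under the status quo. The pattern may occur at different exam results for different sets, and the analyst need not know any student's acceptable set. The condition is necessary when types have full support (Theorem 1). With weights in general position, $d$ exams therefore identify every reform exactly when students find at most $d$ programs acceptable, whatever the number of programs (Theorem 2). The result covers later outcomes, such as graduation, as well as assignments.

Our second contribution concerns markets with many programs, where a reform can give most students a feasible set that was never observed. We assume bounded acceptable sets, diffuse preferences and a relevant outside option. The width of the sharp identified set is then at most a constant times the probability that a random student faces a new pattern on $d+1$ *randomly drawn programs*. A matching lower bound holds for sufficiently rich preferences, and neither constant depends on the number of programs (Theorem 3). For randomly placed programs and reforms of size $\delta$, this probability has order $\delta^{d+1}$ up to logarithms (Proposition 2). Each additional exam thus identifies one more order of the equilibrium effect.

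Our final contribution concerns estimation with a fixed number of programs. With bounded skills, known Gaussian noise and a relevant outside option, one minimum-distance fit estimates all identified counterfactuals at rate $N^{-1/4+o(1)}$. The exponent is optimal in a market with two programs (Theorem 4).

Section 2 presents the model. Section 3 studies point identification, Section 4 markets with many programs, and Section 5 estimation. Section 6 concludes, and all proofs are in the appendix.

#### Notation and preliminaries

For probability measures, $\|\Pi-\Pi'\|=\sup_E|\Pi(E)-\Pi'(E)|$. For a vector $v$ and an index set $A$, we write $v_A=\sum_{j\in A}v_j$. The vector of ones is $\mathbf 1$. Vectors in $\mathbb R^d$ are in *general position* if any $d$ or fewer of them are linearly independent.

We use two classical facts. A real-analytic function on $\mathbb R^d$ that is not identically zero vanishes only on a null set. By Helly's theorem, finitely many convex subsets of $\mathbb R^d$ have a common point whenever any $d+1$ or fewer of them do.

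## 2 Analytical framework and matching environment

There is a unit mass of students, a set of programs $\mathcal J=\{1,\dots,J\}$ and an outside option $0$. A student has exam results $X\in\mathbb R^d$ and belongs to an observed group $W$, which takes finitely many values.

Her unobserved *type* $\tau$ has two parts. The first is her preference list, a strict ranking of the set $U\subseteq\mathcal J$ of programs she finds acceptable. The second consists of potential outcomes $Y_j$ for $j\in U\cup\{0\}$, with values in a finite set. The analyst may impose $U\in\mathcal U$ for a known family $\mathcal U$ that is closed under taking subsets. The choice $\mathcal U=2^{\mathcal J}$ imposes nothing.

A *policy* consists of capacities $q_j>0$ and priority scores
$$S_j=\alpha_{jW}\cdot X+\beta_{jW},$$
where each weight vector $\alpha_{jw}$ is nonnegative and nonzero. At cutoffs $c\in\mathbb R_+^J$, a student's feasible set is
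$$F(X,W,c)=\{j\in\mathcal J:S_j\ge c_j\}.$$
A negative score means that she misses the program's minimum requirement.

From a set $F$, a student chooses her best acceptable program $j$ in $F$, or $j=0$ if there is none. Her *record* is then $r_\tau(F)=(j,Y_j)$. Let $D_j(c)$ be the mass of students choosing $j$. The cutoffs $c$ *clear the market* if $D_j(c)\le q_j$ for all $j$, with equality whenever $c_j>0$. This is the cutoff description of stability in Azevedo and Leshno (2016).

One policy is the *status quo*, with cutoffs $c$. A *reform* is any policy, and we mark its objects with tildes. Reforms include changes in capacities, group bonuses, and the two policies studied by Li and Mourifié (2025): reweighting the score components, and standardizing exams within gender.

**Assumption 1 (Stability).** The observed and counterfactual matchings are generated by market-clearing cutoffs. The distribution $P$ of $(X,W,\tau)$ is the same under both policies.

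**Assumption 2 (Analytic selection).** For each $w$, the measure $P(X\in\cdot\,,W=w)$ has an almost everywhere positive density $f_w$. The probabilities $\pi_\tau(x,w)=P(\tau\mid X=x,W=w)$ are real-analytic in $x\in\mathbb R^d$.

We call such a $P$, with $U\in\mathcal U$ almost surely, a *structure*.

**Remark 1.** If types are independent of $X$ given $W$, then $\pi_\tau$ is constant in $x$, hence analytic. Assumption 2 also holds if every group has positive mass and
$$X=\xi+Z,\qquad Z\sim N(0,\Sigma)\ \text{ independent of }(\xi,W,\tau),\tag{1}$$
where $\Sigma$ is positive definite and need not be known. Indeed, a Gaussian density convolved with a finite measure is real-analytic, and $\pi_\tau$ is a ratio of two such functions with a positive denominator. Model (1) leaves the joint distribution of skills $\xi$, preferences and potential outcomes unrestricted. It therefore allows Roy selection.

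Let $s_{jw}(x)=\alpha_{jw}\cdot x+\beta_{jw}-c_j$ be the status quo admission margin, and let $H_{jw}=\{x:s_{jw}(x)=0\}$.

**Assumption 3 (Generic cutoffs).** For each $w$, any hyperplanes $H_{jw}$ that share a point have linearly independent weight vectors.

This assumption can be checked in the data. For any given weights, it holds for almost every vector of thresholds $c_j-\beta_{jw}$. Programs may have identical weights. We maintain Assumptions 1–3 throughout.

**Lemma 1.** *For every structure and every policy, there is exactly one vector of market-clearing cutoffs.*

The analyst observes the status quo policy, its cutoffs $c$, and the distribution $\Pi(P,c)$ of exam results, groups and records. A structure $P'$ is *observationally equivalent* to $P$ if $\Pi(P',c)=\Pi(P,c)$. In that case $c$ also clears the market for $P'$.

Let $\tilde\Pi(P,c')$ be the corresponding distribution under the reform at cutoffs $c'$. The *counterfactual* is $\tilde\Pi(P)=\tilde\Pi(P,\tilde c)$, where $\tilde c$ clears the reformed market. Its sharp identified set consists of $\tilde\Pi(P')$ for all $P'$ observationally equivalent to $P$.

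The *width* of this set is its diameter in $\|\cdot\|$, and the reform is *identified* if the width is zero. The width equals the supremum of the lengths of the sharp bounds on the parameters $\theta=\int\gamma\,d\tilde\Pi(P)$ with $0\le\gamma\le1$. Up to rescaling, these include gender gaps in enrollment and in graduation.

**Example 1.** There is one group, two exams and three programs, with margins
$$s_1=x_1,\qquad s_2=x_2,\qquad s_3=x_1+x_2-1.$$
Seven of the eight subsets of $\{1,2,3\}$ occur as feasible sets, the exception being $\{3\}$. A reform whose equilibrium margins are $x_1$, $x_2$ and $x_1+x_2+1$ gives the set $\{3\}$ to a triangle of students.

## 3 Point identification of counterfactual stable matchings

### 3.1 Extrapolation across students

Let $\mathcal M_w=\{F(x,w,c):x\in\mathbb R^d\}$ be the feasible sets observed in group $w$. For any $F\subseteq\mathcal J$, define
$$p(r\mid F,x,w)=\sum_\tau\pi_\tau(x,w)\,1\{r_\tau(F)=r\}.$$
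This is the distribution of records that students at $(x,w)$ would have if they were offered $F$.

**Lemma 2.** *Two structures are observationally equivalent if and only if they have the same distribution of $(X,W)$ and the same $p(\cdot\mid M,x,w)$ for all $w$, all $M\in\mathcal M_w$ and all $x\in\mathbb R^d$.*

### 3.2 Extrapolation across feasible sets

**Definition 1 (New patterns).** For group $w$, a set $F$ is *new on* $B\subseteq\mathcal J$ if there is no $M\in\mathcal M_w$ with $M\cap B=F\cap B$.

If $F$ is new on $B$, it is new on every superset of $B$. Conversely, Helly's theorem applied to the half-spaces $\{s_{jw}\ge0\}$ for $j\in B\cap F$ and $\{s_{jw}<0\}$ for $j\in B\setminus F$ gives
$$F\text{ is new on }B\ \Longrightarrow\ F\text{ is new on a subset of }B\text{ of size at most }d+1.\tag{2}$$

If $F$ is not new on a student's acceptable set, some observed set would lead her to the same choice. Which set does so depends on her unobserved type. The next result shows that a single signed combination of observed sets works for all such students at once.

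**Proposition 1.** *There are numbers $a_w(F,M)$, depending only on the status quo margins, with the following property. If no student has more than $L$ acceptable programs, then for all $F$, $x$ and $w$,*
$$\sum_r\Big|p(r\mid F,x,w)-\sum_{M\in\mathcal M_w}a_w(F,M)\,p(r\mid M,x,w)\Big|\le C_L\,P(F\text{ is new on }U\mid x,w),\tag{3}$$
*where $C_L$ depends only on $L$.*

One can always take $L=J$. The algebra behind the proposition is the description, due to Varchenko and Gel'fand (1987), of functions on the cells of a hyperplane arrangement as polynomials in half-space indicators. We prove the version that we need.

**Example 1 (continued).** Ignore outcomes and suppress $(x,w)$. If nobody finds all three programs acceptable, then
$$p(3\mid\{3\})=p(3\mid\{1,3\})+p(3\mid\{2,3\})-p(3\mid\{1,2,3\}).$$
If three acceptable programs are allowed, no such formula exists. The lists $(1,2)$ and $(1,2,3)$ make the same choice from every observed set, but different choices from $\{3\}$.

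### 3.3 Characterization of identified reforms

Let $\tilde F=\tilde F(X,W,\tilde c)$ be a student's feasible set at the counterfactual equilibrium, and define
$$\rho=P(\tilde F\text{ is new on some }B\in\mathcal U).$$
We say that types have *full support* if $\inf_{x,w}\pi_\tau(x,w)>0$ for every type with $U\in\mathcal U$.

**Theorem 1.** *Under Assumptions 1–3, a reform is identified if $\rho=0$. If types have full support, it is identified only if $\rho=0$.*

The condition can be checked without knowing the true structure. If $\rho=0$ for one structure that fits the data, then all such structures have the same counterfactual cutoffs, and $\rho=0$ for each of them.

**Theorem 2.** *Let Assumptions 1–3 hold.*

*(i) Every reform is identified if, in every group, the weight vectors of the programs in each $B\in\mathcal U$ are linearly independent. If types have full support, this condition is also necessary.*

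*(ii) Let $\mathcal U$ consist of the sets of size at most $L$, where $L\le J$. Suppose that weights are in general position in every group and that types have full support. Then every reform is identified if and only if $L\le d$. If $L\ge d+1$, a reform is identified if and only if $\tilde F\in\mathcal M_W$ almost surely.*

A bound of $d$ acceptable programs thus identifies every reform. A bound of $d+1$ gives the same criterion as no bound at all.

**Corollary 1.** *Suppose that under each of the two policies all programs use one common score. Suppose also that $\mathcal U$ contains all pairs and that types have full support. Then the reform is identified if and only if it does not strictly reverse the order of any two cutoffs.*

The common score in Corollary 1 may change by any amount.

**Remark 2.** The alternative structures used for necessity add to $\pi(x,w)$ a vector that does not depend on $x$. The negative results therefore also hold within the model with exogenous scores. They hold within model (1) if the lower bounds on type probabilities hold conditionally on $(\xi,W)$.

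## 4 Set identification with many programs

With many programs, even a small reform can create many new feasible sets. We now show that the identified set can nevertheless be very narrow. In this section, $\mathcal U$ consists of the sets of size at most $L$, and $L$ may exceed $d$.

### 4.1 The width of the identified set

**Assumption 4 (Diffuse preferences).** For all $(x,w)$ and every $B$ with $1\le|B|\le d+1$,
$$P(B\subseteq U\mid x,w)\le b\,J^{-|B|}.$$

**Assumption 5 (Relevant outside option).** For all $(x,w)$ and every nonempty list $\ell$,
$$P(\text{the preference list is }\ell\mid x,w)\ge\lambda\,P(\text{the preference list begins with }\ell\mid x,w).$$

Here $b$ and $\lambda$ are positive constants. Assumption 4 is in the spirit of the large-market conditions of Kojima and Pathak (2009). Assumption 5 says that the outside option comes next with probability at least $\lambda$ after each acceptable program.

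For example, draw the length of the list uniformly from $\{0,\dots,L\}$ and then draw its programs uniformly. Both assumptions hold, with constants independent of $J$, whenever the list probabilities given $(x,w)$ stay within a fixed factor of this benchmark.

Draw programs $j_1,\dots,j_{d+1}$ independently and uniformly, independently of the student, and define
$$\bar\rho=\Pr\big(\tilde F\text{ is new on }\{j_1,\dots,j_{d+1}\}\big).$$
This number depends only on the distribution of $(X,W)$ and on the admission margins under the two policies.

**Theorem 3.** *Let Assumptions 1–5 hold, and take the identified set over the structures that satisfy Assumptions 4 and 5.*

*(i) The width is at most $C\bar\rho$, where $C$ depends only on $(d,L,b,\lambda)$.*

*(ii) Suppose that $P$ satisfies Assumptions 4 and 5 with constants $b/2$ and $2\lambda$. Suppose also that, for some $\kappa>0$, $\pi_\tau(x,w)\ge\kappa J^{-|U|}$ for all $(x,w)$ and all types with $|U|\le d+1$. Then the width is at least $\kappa\bar\rho/C_d$, where $C_d$ depends only on $d$.*

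The theorem accounts for the equilibrium response of all cutoffs. It does not require weights in general position. Its constants do not depend on the number of programs, their capacities or the angles between their weight vectors.

### 4.2 The order of identification

Fix transformations $g_w$ of the exam results. We say that a reform has *size at most $\delta$* if its equilibrium margins $\tilde s_{jw}(x)=\tilde\alpha_{jw}\cdot x+\tilde\beta_{jw}-\tilde c_j$ satisfy
$$|\tilde s_{jw}(x)-s_{jw}(g_w(x))|\le\delta\,(1+|x|)\qquad\text{for all }j,w,x.$$
For a reweighting or a change in capacities, take $g_w$ to be the identity. For a standardization within groups, take $g_w$ to be that standardization. Then $\delta$ measures only the induced change in cutoffs.

To describe a typical status quo, we place its admission hyperplanes at random.

**Proposition 2.** *Fix the distribution of $(X,W)$, with $\mathbb E|X|^{d+1}<\infty$, and let $0<\delta\le1/2$. Suppose that in each group the $J$ pairs $(\alpha_{jw},\,c_j-\beta_{jw})$ are independent and uniform on $[0,1]^d\times[-1,1]$. The following hold with a constant $C$ that does not depend on $J$ or $\delta$.*

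*(i) There is a random variable $\zeta_\delta$ such that every reform of size at most $\delta$ has $\bar\rho\le\zeta_\delta$, and*
$$\mathbb E\zeta_\delta\le C\big(\delta\log(1/\delta)\big)^{d+1}.$$

*(ii) If $J\ge d+1$, a reform that shifts each program's margin by $\pm\delta$, with independent fair signs, has $\mathbb E\bar\rho\ge\delta^{d+1}/C$.*

Part (i) extends to any bounded density on the same set. Under the conditions of Theorem 3, the same bounds hold for the width. Up to logarithms, the unidentified part of the effect has order $\delta^2$ with one exam and order $\delta^6$ with five.

### 4.3 Comparing to existing approaches

Li and Mourifié (2025) do not link the preferences of different students. Under stability alone, a student's counterfactual choice is then undetermined as soon as she gains access to a new program. Assumption 2 supplies such a link without making scores exogenous. What remains unidentified comes only from new patterns.

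Our results also show what the parametric model of Fack, Grenet and He (2019) contributes. When $\rho=0$, it is not needed for identification, and exogeneity can be weakened to Assumption 2. When $\rho>0$ and types have full support, exogeneity is not enough. A point prediction of the counterfactual distribution then depends on the functional form.

Submitted lists can only add information. Our positive results therefore continue to hold when lists are used as in Li and Mourifié (2025). Our lower bounds concern data without lists.

## 5 Estimation

Identification by analytic continuation says nothing about precision, so we now quantify it. Fix the status quo, $\Sigma$, $R$ and $\lambda$. Let $\mathcal P$ be the set of structures that satisfy (1) with $|\xi|\le R$, together with Assumption 5. The analyst knows $c$ and observes $N$ independent draws from $\Pi(P,c)$, with empirical distribution $\Pi_N$.

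Let $\|\cdot\|_K$ be the largest discrepancy over events of the form $\{X\in Q,\ W=w,\ \text{record}=r\}$, where $Q$ is a rectangle. Choose $\hat P\in\mathcal P$ to minimize $\|\Pi(\hat P,c)-\Pi_N\|_K$ up to $1/N$. We estimate each counterfactual by solving the reformed market under $\hat P$.

**Theorem 4.** *Let Assumptions 1–3 hold.*

*(i) For each $a\in(0,1/4)$ there is a constant $C$, depending on the fixed status quo and class $\mathcal P$, with the following property. For each $P\in\mathcal P$ there is a random variable $\eta_N$ with $\mathbb E\eta_N\le CN^{-a}$ such that, simultaneously for all reforms,*
$$\|\tilde\Pi(\hat P)-\tilde\Pi(P)\|\le(1+2/\lambda)\,\rho+\eta_N.$$

*(ii) Let $d=J=2$, $\Sigma=I$, $R=2$ and $\lambda=1/2$. There are a status quo and a reform for which $\rho=0$ under every structure, and every estimator of counterfactual enrollment in program 2 has worst-case expected absolute error at least $N^{-1/4-o(1)}$ over $\mathcal P$.*

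The reform in part (ii) moves all weight from one exam to the other.

Part (i) bears on the question of optimal weights raised by Li and Mourifié (2025). Consider any collection of reforms with $\rho=0$ and any bounded objective $\theta$. Choosing the reform with the highest estimated objective has expected regret $O(N^{-a})$ for every $a<1/4$.

## 6 Conclusion

Endogenous priority scores do not by themselves prevent point identification of counterfactual stable matchings. Under analytic selection, the obstacle is the appearance of feasibility patterns that the status quo never produces. The number of exams determines how many programs are needed to form such a pattern. It thereby governs both exact identification and the width of the identified set in markets with many programs.

Our results assume affine scores, exams with full support, and no response of effort to the reform. The exponent $d+1$ describes dispersed weights, whereas real programs often share weights; in such markets $\bar\rho$ should be computed directly. Finally, the constant in Theorem 4 depends on the arrangement of programs. We have not obtained an estimation rate that is uniform in their number.

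## References

Agarwal, N. and P. Somaini (2022). Demand analysis under latent choice constraints. NBER Working Paper 29993.

Arkhangelsky, D. and W. Rutgers (2025). Evaluating local policies in centralized markets. arXiv:2510.20032.

Azevedo, E. and J. Leshno (2016). A supply and demand framework for two-sided matching markets. *Journal of Political Economy* 124, 1235–1268.

Berry, S., A. Gandhi and P. Haile (2013). Connected substitutes and invertibility of demand. *Econometrica* 81, 2087–2111.

Bertanha, M., M. Henry, M. Luflade, I. Mourifié and G. Razavi (2026). Roy models in centralized assignment mechanisms. arXiv:2611.36618.

Block, H. and J. Marschak (1960). Random orderings and stochastic theories of responses. In *Contributions to Probability and Statistics*. Stanford University Press.

Demanet, L. and A. Townsend (2019). Stable extrapolation of analytic functions. *Foundations of Computational Mathematics* 19, 297–331.

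Eckles, D., N. Ignatiadis, S. Wager and H. Wu (2020). Noise-induced randomization in regression discontinuity designs. arXiv:2004.09458.

Fack, G., J. Grenet and Y. He (2019). Beyond truth-telling: Preference estimation with centralized school choice and college admissions. *American Economic Review* 109, 1486–1529.

He, Y., S. Sinha and X. Sun (2024). Identification and estimation in many-to-one two-sided matching without transfers. *Econometrica* 92, 749–774.

Kojima, F. and P. Pathak (2009). Incentives and stability in large two-sided matching markets. *American Economic Review* 99, 608–627.

Li, L. and I. Mourifié (2025). Robust counterfactuals in centralized schools choice systems: Addressing gender inequality in STEM education. arXiv:2512.08115.

Munro, E. (2025). Causal inference under interference through designed markets. arXiv:2504.07217.

Rokkanen, M. (2015). Exam schools, ability, and the effects of affirmative action: Latent factor extrapolation in the regression discontinuity design. Working paper, Columbia University.

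van der Vaart, A. and J. Wellner (1996). *Weak Convergence and Empirical Processes*. Springer.

Varchenko, A. and I. Gel'fand (1987). Heaviside functions of a configuration of hyperplanes. *Functional Analysis and Its Applications* 21, 255–270.

## Appendix A Proofs and Additional Results for Section 2

We use a substitution argument familiar from Azevedo and Leshno (2016) and Berry, Gandhi and Haile (2013). Fix any policy and cutoffs $c,c'$, and let $A=\{j:c'_j>c_j\}$. Then
$$\text{a student who chooses in }A\text{ at }c'\text{ also chooses in }A\text{ at }c.\tag{4}$$
Indeed, her choice at $c'$ is feasible at $c$. A better program outside $A$ that is feasible at $c$ would also be feasible at $c'$, which is impossible.

### A.1 Proof of Lemma 1

**Existence.** Demand is continuous in $c$ because $X$ has a density. Choose $\bar c>0$ with $P(S_j\ge\bar c)<q_j$ for all $j$. By Brouwer's theorem, the map
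$$c_j\mapsto\min\{\bar c,\ \max\{0,\ c_j+D_j(c)-q_j\}\}$$
has a fixed point in $[0,\bar c]^J$. No coordinate of it equals $\bar c$, so it clears the market.

**Uniqueness.** Suppose that $c\ne c'$ both clear the market. Without loss of generality $A\ne\emptyset$, so $D_A(c')=q_A>0$.

By Assumption 2, each density $f_w\pi_\tau(\cdot,w)$ is either zero or almost everywhere positive. Hence there is a pair $(w,\tau)$ with almost everywhere positive density that chooses in $A$ at $c'$ on a set of positive Lebesgue measure. The lines $\{x+t\mathbf 1:t\in\mathbb R\}$ that meet this set form a family of positive measure.

Along such a line, all scores increase strictly from $-\infty$, and the choice at $c'$ is a right-continuous step function of $t$. Let $t^*$ be the first point at which this choice is a program $j\in A$. Then $S_j=c'_j$ at $t^*$, since otherwise $j$ would also be chosen slightly earlier.

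On a nonempty interval just before $t^*$, program $j$ is therefore feasible at $c$. A better program outside $A$ is infeasible at $t^*$ under $c'$, so it is infeasible on this interval under $c$. On this interval, the student thus chooses in $A$ at $c$ but not at $c'$.

Fubini's theorem and (4) give $D_A(c)>D_A(c')=q_A$, a contradiction. ∎

### A.2 From fixed cutoffs to equilibrium

**Lemma 3.** *Fix a reform. Let $P$ and $P'$ be structures, let $\tilde c$ clear the reformed market for $P$, and put*
$$\varepsilon=\|\tilde\Pi(P,\tilde c)-\tilde\Pi(P',\tilde c)\|,\qquad \Delta=\|\tilde\Pi(P)-\tilde\Pi(P')\|.$$

*(i) If $P'$ satisfies Assumption 5, then $\Delta\le(1+2/\lambda)\varepsilon$.*

*(ii) If $P'\le2P$, then $\Delta\ge\varepsilon/4$.*

*Proof.* Let $\tilde c'$ clear the reformed market for $P'$. Under $P'$, let $e^+$ be the mass of students whose choice at $\tilde c$ is infeasible at $\tilde c'$. Let $e^-$ be the mass whose choice at $\tilde c'$ is infeasible at $\tilde c$. Every other student makes the same choice at both cutoff vectors. Hence
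$$|\Delta-\varepsilon|\le\|\tilde\Pi(P',\tilde c)-\tilde\Pi(P',\tilde c')\|\le e^++e^-.\tag{5}$$

(i) Let $A=\{j:\tilde c'_j>\tilde c_j\}$, and let $D$ and $D'$ be the reformed demands under $P$ and $P'$.

Given $(x,w)$, the event counted in $e^+$ is a disjoint union of events "the list begins with $\ell$". Here the last program of $\ell$ is feasible at $\tilde c$ but not at $\tilde c'$, and the earlier programs are infeasible at $\tilde c$. A student whose whole list is such an $\ell$ chooses in $A$ at $\tilde c$ but not at $\tilde c'$. By (4) and Assumption 5,
$$\lambda e^+\le D'_A(\tilde c)-D'_A(\tilde c')=D'_A(\tilde c)-\tilde q_A\le D'_A(\tilde c)-D_A(\tilde c)\le\varepsilon.$$
The same argument with $A'=\{j:\tilde c_j>\tilde c'_j\}$ gives
$$\lambda e^-\le D'_{A'}(\tilde c')-D'_{A'}(\tilde c)\le\tilde q_{A'}-D'_{A'}(\tilde c)=D_{A'}(\tilde c)-D'_{A'}(\tilde c)\le\varepsilon.$$
Now apply (5).

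(ii) The event that the assigned program is infeasible at $\tilde c$ has probability $e^-$ under $\tilde\Pi(P')$ and zero under $\tilde\Pi(P)$. Hence $e^-\le\Delta$.

The event that it is infeasible at $\tilde c'$ has probability zero under $\tilde\Pi(P')$, and so at most $\Delta$ under $\tilde\Pi(P)$. Since $P'\le2P$, we get $e^+\le2\Delta$. By (5), $\varepsilon\le4\Delta$. ∎

## Appendix B Proofs and Additional Results for Section 3

Moving $x$ slightly in the direction $\mathbf 1$ preserves its feasible set and takes it off all hyperplanes. Every $M\in\mathcal M_w$ therefore occurs on a nonempty open set on which all margins are nonzero. Also $\emptyset\in\mathcal M_w$, as one sees by taking $x=-t\mathbf 1$ with $t$ large. For a set $F$, write $z_j=1\{j\in F\}$.

### B.1 Proof of Lemma 2

**If part.** The observed distribution has density $f_w(x)\,p(r\mid F(x,w,c),x,w)$, which is determined by the listed objects.

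**Only if part.** The distribution of $(X,W)$ is observed. For $M\in\mathcal M_w$, the two functions $p(r\mid M,\cdot,w)$ agree almost everywhere on a nonempty open set. They are analytic, so they agree everywhere. ∎

### B.2 Proof of Proposition 1

Fix $w$ and drop it from the notation. Call $B\subseteq\mathcal J$ *independent* if the vectors $(\alpha_j)_{j\in B}$ are linearly independent; the empty set is independent. Let $m_B(F)=\prod_{j\in B}z_j$, and let $V$ be the span of the $m_B$ with $B$ independent.

**Step 1: an element of $V$ that vanishes on $\mathcal M$ is zero.** Suppose that $v=\sum_B\theta_Bm_B\in V$ vanishes on $\mathcal M$ and is not zero. Take $B$ maximal under inclusion with $\theta_B\ne0$.

The affine space $\bigcap_{j\in B}H_j$ is nonempty. It is not contained in any $H_k$ with $k\notin B$, because then $\alpha_k$ would lie in the span of $(\alpha_j)_{j\in B}$, contrary to Assumption 3. It therefore contains a point that lies on no other hyperplane.

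Near this point, the feasible programs outside $B$ form a fixed set $F_0$. By independence, all sets $F_0\cup E$ with $E\subseteq B$ occur there. The sum $\sum_{E\subseteq B}(-1)^{|B\setminus E|}m_{B'}(F_0\cup E)$ is zero unless $B'\supseteq B$, and it equals one for $B'=B$. By maximality of $B$,
$$0=\sum_{E\subseteq B}(-1)^{|B\setminus E|}\,v(F_0\cup E)=\theta_B,$$
a contradiction.

Restriction to $\mathcal M$ is thus injective on $V$. Consequently there are numbers $a(F,M)$ such that
$$v(F)=\sum_{M\in\mathcal M}a(F,M)\,v(M)\qquad\text{for all }v\in V\text{ and all }F.\tag{6}$$

**Step 2: a dependent set misses a pattern.** Let $B$ be dependent, and choose $u\ne0$ with $\sum_{j\in B}u_j\alpha_j=0$. The function $\sum_{j\in B}u_js_j$ is constant. Replacing $u$ by $-u$ if necessary, we may assume that it is nonpositive.

Let $T=\{j\in B:u_j>0\}$. At a point with nonzero margins whose feasible set meets $B$ in $T$, this function would be positive. Hence no $M\in\mathcal M$ has $M\cap B=T$, that is,
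$$\prod_{j\in T}z_j\prod_{j\in B\setminus T}(1-z_j)=0\quad\text{on }\mathcal M.$$
Expanding the product shows that, on $\mathcal M$, $m_B$ is a linear combination of the $m_{B'}$ with $B'\subsetneq B$.

**Step 3: interpolation uses only a student's own programs.** Let $h$ be a $\{0,1\}$-valued function of $F\cap U$. It is a linear combination of the $m_B$ with $B\subseteq U$. Repeated use of Step 2 gives a function $\bar h$ that agrees with $h$ on $\mathcal M$ and lies in the span of the $m_B$ with $B\subseteq U$ independent. Both functions depend only on $F\cap U$, so
$$\bar h(F)=h(F)\quad\text{whenever }F\text{ is not new on }U.\tag{7}$$

By Step 1, $\bar h$ is unique. It is therefore determined by $h$, the family of independent subsets of $U$, and the family $\{M\cap U:M\in\mathcal M\}$. For $|U|\le L$ there are finitely many such triples up to relabeling. Hence $|h-\bar h|\le C'_L$ for a constant that depends only on $L$.

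**Step 4: aggregation.** Apply Step 3 to $h_{\tau r}(F)=1\{r_\tau(F)=r\}$. The function $\sum_\tau\pi_\tau(x)\bar h_{\tau r}$ belongs to $V$ and agrees with $p(r\mid\cdot,x)$ on $\mathcal M$. By (6), its value at $F$ is $\sum_Ma(F,M)\,p(r\mid M,x)$.

For each type, $h_{\tau r}$ and $\bar h_{\tau r}$ vanish identically for all but at most $L+1$ records. By (7), inequality (3) holds with $C_L=(L+1)C'_L$. ∎

### B.3 Changing choices at one pattern

The next construction is a Möbius inversion of the kind used by Block and Marschak (1960). Fix an outcome value $y$.

**Lemma 4.** *Let $j\in T\subseteq B$. There is a vector $\sigma^{B,T}$ indexed by types, with entries in $\{-1,0,1\}$ summing to zero and supported on types with $U\subseteq B$, such that for all $F$ and $r$,*
$$\sum_\tau\sigma^{B,T}_\tau\,1\{r_\tau(F)=r\}=1\{F\cap B=T\}\,\big(1\{r=(j,y)\}-1\{r=(0,y)\}\big).$$

*Proof.* We use types whose potential outcomes all equal $y$. For each $E\subseteq T\setminus\{j\}$, let $\ell_E$ list the programs of $(B\setminus T)\cup E$ in increasing order. Give coefficient $(-1)^{|E|}$ to the list $\ell_E$ followed by $j$, and the opposite coefficient to $\ell_E$. All these lists are distinct.

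The two lists in a pair choose differently exactly when $j$ is feasible and no program of $\ell_E$ is. They then choose $j$ and $0$, respectively. The claim follows from
$$\sum_E(-1)^{|E|}z_j\prod_{k\in(B\setminus T)\cup E}(1-z_k)=\prod_{k\in T}z_k\prod_{k\in B\setminus T}(1-z_k).\qquad∎$$

If $T\subseteq B$ is new on $B$ for group $w$, then $T\ne\emptyset$, and we take $j=\min T$. Adding a multiple of $\sigma^{B,T}$ to $\pi(\cdot,w)$ leaves $p(\cdot\mid M,x,w)$ unchanged for every $M\in\mathcal M_w$. If the resulting probabilities are nonnegative, they define an observationally equivalent structure.

### B.4 Proof of Theorem 1

**If part.** Let $P'$ be observationally equivalent to $P$. By Lemma 2 and Proposition 1 with $L=J$, the two structures have the same $p(\cdot\mid F,x,w)$ whenever $F$ is new on no member of $\mathcal U$.

Since $\rho=0$, we get $\tilde\Pi(P',\tilde c)=\tilde\Pi(P,\tilde c)$. Thus $\tilde c$ also clears the reformed market for $P'$. By Lemma 1, $\tilde\Pi(P')=\tilde\Pi(P)$.

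**Only if part.** Suppose that $\rho>0$. There are then a group $w$, a set $B\in\mathcal U$ and a set $T\subseteq B$ that is new on $B$, such that $P(W=w,\ \tilde F\cap B=T)>0$.

Let $t>0$ be a lower bound on all type probabilities, and form $P'$ by adding $t\sigma^{B,T}$ to $\pi(\cdot,w)$. Then $P'$ is observationally equivalent to $P$, and $P'\le2P$. At the cutoffs $\tilde c$, the mass choosing the outside option falls by $t\,P(W=w,\ \tilde F\cap B=T)>0$. By Lemma 3(ii), $\tilde\Pi(P')\ne\tilde\Pi(P)$. ∎

### B.5 Proof of Theorem 2

(i) If $B$ is independent, the map $x\mapsto(s_{jw}(x))_{j\in B}$ is onto, so no set is new on $B$. If every $B\in\mathcal U$ is independent in every group, then $\rho=0$ for every reform.

Conversely, let $B\in\mathcal U$ be dependent in some group. By Step 2 of Section B.2, some $T\subseteq B$ is new on $B$. Consider the reform with unchanged weights, capacities $\tilde q_j=2$, and intercepts equal to $1$ on $T$ and $-1$ elsewhere. Its cutoffs are zero, and $\tilde F=T$ near $x=0$. Hence $\rho>0$, and Theorem 1 applies.

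(ii) In general position, a set is independent if and only if it has at most $d$ elements. The first claim therefore follows from (i). If $L\ge d+1$, then (2) shows that $F$ is new on some member of $\mathcal U$ if and only if it is new on $\mathcal J$, that is, $F\notin\mathcal M_w$. Now apply Theorem 1. ∎

### B.6 Proof of Corollary 1

By Assumption 3, the status quo cutoffs are distinct. The observed sets are the initial segments of the programs ordered by $c_j$. Without a strict reversal, every set $\{j:\tilde c_j\le s\}$ is such a segment, so $\rho=0$.

If $c_j<c_k$ and $\tilde c_j>\tilde c_k$, a positive mass of students can attend $k$ but not $j$ after the reform. This pattern is new on $\{j,k\}$, so $\rho>0$. Theorem 1 gives the result. ∎

## Appendix C Proofs of Results in Section 4

### C.1 Proof of Theorem 3

For each $(x,w)$, define
$$n(x,w)=\sum_{1\le|B|\le d+1}J^{-|B|}\,1\{\tilde F(x,w,\tilde c)\text{ is new on }B\}.$$
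We first show that
$$(d+1)^{-(d+1)}\,\bar\rho\le\mathbb E\,n(X,W)\le(d+1)\,\bar\rho.\tag{8}$$
The terms with $|B|=k$ sum to at most the conditional probability that $\tilde F$ is new on $\{j_1,\dots,j_k\}$. Newness passes to supersets, so the upper bound follows. For the lower bound, a given set $B$ equals $\{j_1,\dots,j_{d+1}\}$ with probability at most $(|B|/J)^{d+1}\le(d+1)^{d+1}J^{-|B|}$.

(i) Let $P'$ be observationally equivalent to $P$ and satisfy Assumptions 4 and 5. Keep the cutoffs $\tilde c$ of $P$. By (2) and Assumption 4, under either structure the conditional probability that $\tilde F$ is new on $U$ is at most $b\,n(x,w)$.

By Lemma 2, the signed combination in (3) is the same for both structures. Applying (3) to each and integrating gives
$$\|\tilde\Pi(P,\tilde c)-\tilde\Pi(P',\tilde c)\|\le C_L\,b\,\mathbb E\,n(X,W).$$
By (8) and Lemma 3(i), every element of the identified set lies within $(1+2/\lambda)C_L\,b\,(d+1)\bar\rho$ of $\tilde\Pi(P)$. The width is at most twice this number.

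(ii) Let $t=\kappa/(3\cdot2^{d+2})$, and define $P'$ by
$$\pi'(x,w)=\pi(x,w)+t\sum_{1\le|B|\le d+1}J^{-|B|}\sum_{\substack{T\subseteq B\\T\text{ new on }B\text{ for }w}}\sigma^{B,T}.$$
Only types with at most $d+1$ acceptable programs are affected. An acceptable set of size $k$ lies in at most $J^{m-k}$ sets $B$ of size $m$, and each of these has $2^m$ subsets. For such a type,
$$|\pi'_\tau-\pi_\tau|\le t\sum_{m=k}^{d+1}2^mJ^{-k}\le\frac{\kappa J^{-k}}3\le\frac{\pi_\tau}3.$$
Thus $\frac23P\le P'\le\frac43P$. It follows that $P'$ is a structure and satisfies Assumptions 4 and 5 with constants $b$ and $\lambda$. It is observationally equivalent to $P$.

By Lemma 4, the mass choosing the outside option at $\tilde c$ falls by exactly $t\,\mathbb E\,n(X,W)$. Lemma 3(ii) and (8) give
$$\|\tilde\Pi(P)-\tilde\Pi(P')\|\ge\frac{t\,\bar\rho}{4(d+1)^{d+1}}.\qquad∎$$

### C.2 Proof of Proposition 2

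Almost surely the weights are in general position and Assumption 3 holds. No set is then new on $d$ or fewer programs, so only draws of $d+1$ distinct programs matter.

Fix a group and a set $B$ of $d+1$ programs. Let $u$ be a unit vector with $\sum_{j\in B}u_j\alpha_j=0$. It is unique up to sign and has no zero entry. The image of $x\mapsto(s_j(x))_{j\in B}$ is a hyperplane $\{y:u\cdot y=h\}$.

(i) Fix $x$ and a reform of size at most $\delta$. Put $\delta_x=\delta(1+|x|)$ and $y_j=s_j(g(x))$. Let $e_j=1$ if $j\in\tilde F$, and $e_j=-1$ otherwise. Since $e_j\tilde s_j(x)\ge0$, we have $e_jy_j\ge-\delta_x$.

Suppose that $\tilde F$ is new on $B$. Then the open orthant with signs $e$ misses the hyperplane. The numbers $u_je_j$ must have a common sign, since otherwise the linear form $u$ would take all real values on that orthant. Choose the sign of $u$ to make them positive. Then $h\le0$, so $\sum_j|u_j|\,e_jy_j\le0$. Together with $e_jy_j\ge-\delta_x$, this gives
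$$|u_j|\,|s_j(g(x))|\le d\,\delta_x\qquad\text{for all }j\in B.\tag{9}$$

Let $\zeta_\delta$ be the probability, over the student and $j_1,\dots,j_{d+1}$, that the programs are distinct and (9) holds. It does not depend on the reform, and $\bar\rho\le\zeta_\delta$.

Given the weights, the thresholds are independent and uniform on $[-1,1]$. The conditional probability of (9) is therefore at most
$$\big(d(1+|x|)\big)^{d+1}\prod_{j\in B}\min\{1,\delta/|u_j|\}.$$
The joint density of these $d+1$ weight vectors is at most a constant, depending only on $d$, times the standard Gaussian density. Under the Gaussian law, rotation invariance makes $u$ uniform on the sphere up to sign.

Write $u=G/|G|$ with $G$ standard normal in $\mathbb R^{d+1}$. The vector $u$ is independent of $|G|$, and $|u_j|\ge|G_j|$ when $|G|\le1$. Hence
$$\Pr(|G|\le1)\ \mathbb E\prod_j\min\{1,\delta/|u_j|\}\le\big(\mathbb E\min\{1,\delta/|G_1|\}\big)^{d+1}\le\big(C\delta\log(1/\delta)\big)^{d+1}.$$
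Integrating over $(x,w)$ proves (i).

(ii) Such a reform exists: use the shifted margins as scores and set all capacities equal to $2$.

The $d+1$ programs are distinct with probability at least $(d+1)!/(d+1)^{d+1}$. Consider students with $\sum_i|x_i|\le1/2$, who have positive mass. For each of them, the events $|s_j(x)|<\delta$, $j\in B$, are independent and have probability $\delta$.

When all these events occur, $\tilde F\cap B$ is determined by the random signs, so it is uniform on the subsets of $B$. Since $B$ is dependent, at least one of these subsets is new on $B$ by Step 2 of Section B.2. This gives $\mathbb E\bar\rho\ge\delta^{d+1}/C$. ∎

## Appendix D Proofs and Additional Results for Section 5

### D.1 Quantitative continuation

The following lemma uses polynomial truncation, a standard device in stable extrapolation (see Demanet and Townsend, 2019). Let $\varphi$ be the $N(0,\Sigma)$ density.

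**Lemma 5.** *Fix a cube $Q_0$, a radius $R$ and $a\in(0,1/4)$. Let $u=\varphi*\nu$, where $\nu$ is a signed measure on $\{|\xi|\le R\}$ with total variation at most $2$. If $|\int_Qu|\le\varepsilon$ for every rectangle $Q\subseteq Q_0$, then*
$$\int_{\mathbb R^d}|u|\le C\varepsilon^{2a},$$
*where $C$ depends only on $(Q_0,R,\Sigma,a)$.*

*Proof.* We may assume that $0<\varepsilon\le1$. After a translation, which changes $R$, we may also assume that $Q_0$ is centered at zero. The constant $C$ may change from line to line. Write $u=\varphi v$, where
$$v(x)=\int\exp\big(\xi^\top\Sigma^{-1}x-\xi^\top\Sigma^{-1}\xi/2\big)\,d\nu(\xi).$$
Let $v_m$ be the Taylor polynomial of $v$ of degree $m-1$. Then $|v-v_m|\le2\sum_{k\ge m}(C|x|)^k/k!$. Since $\int|x|^k\varphi\le C^k\sqrt{k!}$, we obtain
$$\sup_{Q_0}|v-v_m|\le\frac{C^m}{m!},\qquad\int\varphi\,|v-v_m|\le\frac{C^m}{\sqrt{m!}}.\tag{10}$$

Let $K_m$ be the sum of the absolute values of the coefficients of $v_m$. Expand $v_m$ in products of normalized Legendre polynomials on $Q_0$. There are at most $m^d$ terms, and each product has absolute coefficient sum at most $C^m$. Hence
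$$K_m^2\le C^m\int_{Q_0}v_m^2.\tag{11}$$

Apply the fundamental theorem of calculus in each coordinate to a smooth function $\psi$ on $Q_0$. This writes $\psi$ as a signed mixture of indicators of rectangles, with total weight at most $C\max_{I\subseteq\{1,\dots,d\}}\sup_{Q_0}|\partial_I\psi|$. Taking $\psi=v_m/\varphi$ gives
$$\Big|\int_{Q_0}v_mv\Big|=\Big|\int_{Q_0}\psi u\Big|\le C^mK_m\,\varepsilon.$$
By (10), $\int_{Q_0}v_m^2\le C^mK_m(\varepsilon+1/m!)$. By (11), $K_m\le C^m(\varepsilon+1/m!)$. Therefore
$$\int|u|\le\int\varphi|v_m|+\int\varphi|v-v_m|\le C^m\sqrt{m!}\,\Big(\varepsilon+\frac1{m!}\Big).$$

Choose $m\ge1$ with $m!\le1/\varepsilon<(m+1)!$. The right side is then at most $C^m\sqrt\varepsilon$. Since $m=o(\log(1/\varepsilon))$ as $\varepsilon\to0$ and $2a<1/2$, the lemma follows. ∎

### D.2 Proof of Theorem 4

**Part (i).** The events defining $\|\cdot\|_K$ form a Vapnik–Chervonenkis class. For such a class, the expected maximal deviation of the empirical measure is at most $C/\sqrt N$, uniformly in the sampling distribution (van der Vaart and Wellner, 1996, Section 2.14). Put
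$$\varepsilon_N=2\|\Pi_N-\Pi(P,c)\|_K+1/N.$$
Then $\|\Pi(\hat P,c)-\Pi(P,c)\|_K\le\varepsilon_N$ and $\mathbb E\varepsilon_N\le C/\sqrt N$.

Let $G_{Frw}(x)=f_w(x)\,p(r\mid F,x,w)$, and define $\hat G_{Frw}$ from $\hat P$ in the same way. By (1), their difference is $\varphi*\nu$ for a signed measure $\nu$ as in Lemma 5. For each $M\in\mathcal M_w$, fix a cube on which the status quo feasible set is $M$. Lemma 5 gives
$$\int|\hat G_{Mrw}-G_{Mrw}|\le C\varepsilon_N^{2a}.$$
Summing over $r$ gives a bound of the same form for $\int|\hat f_w-f_w|$. By Proposition 1, such a bound also holds for $\int|\hat G_{Frw}-G_{Frw}|$ whenever $F$ is new on no member of $\mathcal U$.

Now take any reform, with the true cutoffs $\tilde c$. The region where $\tilde F$ is new on some member of $\mathcal U$ has mass $\rho$ under $P$ and at most $\rho+C\varepsilon_N^{2a}$ under $\hat P$. Outside this region, sum the preceding bounds over the finitely many $(F,r,w)$. This gives
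$$\|\tilde\Pi(\hat P,\tilde c)-\tilde\Pi(P,\tilde c)\|\le\rho+C\varepsilon_N^{2a},$$
with $C$ independent of the reform. Lemma 3(i) yields the claim with $\eta_N=(1+2/\lambda)C\varepsilon_N^{2a}$. Jensen's inequality bounds $\mathbb E\eta_N$ by a constant times $N^{-a}$.

**Part (ii).** Take one group, constant outcomes, $\mathcal U=2^{\mathcal J}$, capacities equal to $2$, and
$$S_1=X_1-1,\quad S_2=X_1,\qquad\tilde S_1=X_2-1,\quad\tilde S_2=X_2.$$
All cutoffs are zero. Both policies generate the feasible sets $\emptyset$, $\{2\}$ and $\{1,2\}$, so $\rho=0$.

Let $\phi$ and $\Phi$ be the standard normal density and distribution function on the line. For $k\ge3$, put $\xi_i=2(k-i)/k\in[-2,2]$ for $i=0,\dots,2k$. Let $\nu$ place the signed mass
$$V_k^{-1}\,4^{-k}(-1)^i\binom{2k}{i}e^{\xi_i^2/2}$$
at $\xi_i$, where $V_k\in[1,e^2]$ is chosen so that $|\nu|$ is a probability measure. The binomial theorem gives
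$$(\phi*\nu)(x)=V_k^{-1}\,\phi(x)\sinh^{2k}(x/k).\tag{12}$$
The positive and negative parts $\nu^+$ and $\nu^-$ each have mass at least $1/(2e^2)$.

Define $P^+$ and $P^-$ as follows. The second skill is zero. Under $P^\pm$, the first skill has measure $\nu^\pm/2$ among students with list $(1,2)$, and measure $|\nu|-\nu^\pm/2$ among students with list $(1)$. Both structures belong to $\mathcal P$.

Their observed distributions differ only on the strip $0\le x_1<1$. On this strip, the densities of the records "program 2" and "outside option" are at least $\phi(x_2)/C$ under both structures. By (12), they differ by at most $(2/k)^{2k}\phi(x_2)$. The $\chi^2$ divergence for one observation is therefore at most $C(2/k)^{4k}$.

Counterfactual enrollment in program 2 differs between the two structures by $\frac12(\Phi(1)-\Phi(0))\,\nu(\mathbb R)$. By (12) and $|\sinh t|\ge|t|$,
$$\nu(\mathbb R)\ge e^{-2}k^{-2k}(2k-1)!!\ge e^{-2}k^{-2k}k!\ge e^{-2}(ek)^{-k}.$$

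Take the smallest $k\ge3$ with $NC(2/k)^{4k}\le1/2$. Then $k\log k=(\frac14+o(1))\log N$, so the two enrollments differ by at least $N^{-1/4-o(1)}$. The Kullback–Leibler divergence between the two samples is at most $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Every estimator therefore has expected absolute error at least one quarter of the enrollment difference under $P^+$ or under $P^-$. ∎
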